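# On the limits of mean-field feedback stabilization for the Belavkin filtering equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Chalal, Amini and Guo [1], we ask how closely feedback can hold $N$ monitored qubits at an eigenstate of the measurement. We treat a pair-creation interaction of strength $g$, with perfect detection and one transverse control axis. The mean-field Belavkin equation is then globally exponentially stabilizable. For $g\ge4$ we prove that the optimal long-run infidelity per particle is nevertheless $N^{-1/2-1/g+o(1)}$. The lower bound holds for every feedback strategy along the control axis, every initial state and every time window of length $\log N$. The matching strategy uses all the records and instantaneous pulses. Consequently, no exponent larger than the $1/2$ in the propagation of chaos estimate of [1] holds uniformly in time for all models, even under a stabilizing feedback.

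*Keywords:* Quantum filtering, Mean-field Belavkin equation, Propagation of chaos, Limits of feedback.

## I. Introduction

Mean-field (MF) control replaces a large population by one representative agent. A feedback is designed for this agent and then given to every member of the population. On a bounded time interval, propagation of chaos justifies the procedure. Stabilization concerns unbounded intervals, on which the neglected fluctuations have time to grow.

For continuously observed quantum particles, the MF limit was derived by Kolokoltsov [2], [3], using Pickl's functional [4]. Chalal, Amini and Guo [1] proved well-posedness of the controlled MF Belavkin equation. For perfect measurements they obtained
$$\mathbb E[\alpha_N(t)]\le e^{ct}\big(\alpha_N(0)+N^{-1/2}\big),\tag{1}$$
where $\alpha_N=1-\operatorname{tr}(\gamma_t\rho^j_t)$ compares the MF state $\gamma_t$ with the state $\rho_t^j$ of one particle. They also proposed stabilizing the $N$ particles by stabilizing $\gamma_t$.

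The finite-horizon theory now covers infinite dimension [5] and mixed states with inefficient detection [6]. For uncontrolled pure states, Kar [7] improved the mean-square error to order $1/N$. Exponential stabilization of the MF equation was proved for Ising interactions in [8]. The review [9] lists uniform-in-time estimates under stabilizing feedback as an open problem. These results suggest that a stabilizing feedback might make the rate $1/N$ uniform in time.

We show that in general no feedback can do so, and we compute the best exponent in a family of examples. Earlier limitations on quantum feedback concern targets disturbed by measurement or dissipation [10], [11], or linear Gaussian systems [12]. Here the measurement leaves the target invariant and the MF equation reaches it exponentially fast. For uncontrolled classical particles, instability is known to destroy the MF limit in time $\log N$ [13]. Our question is how much of the damage an optimal controller can repair. We know of no earlier result determining such an exponent.

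Sections II and III describe the model. Section IV contains the theorem and its proof, and Section V applies it to (1).

### A. Preliminaries

Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, with $\sigma_z|0\rangle=|0\rangle$. The target is $\rho_*=|0\rangle\langle0|$. On $N$ qubits put
$$n_j=\tfrac12(1-\sigma_z^j),\qquad \mathcal N_G=\sum_{j\in G}n_j,\qquad \mathcal N=\sum_jn_j,\qquad S_a=\sum_j\sigma_a^j .$$
We write $|\cdot|$ for the vector norm, $\|\cdot\|$ for the operator norm and $\langle\cdot\rangle$ for the expectation in a state. A bar over a family $(w_j)$ denotes its average over $j$.

Since $S_x^2+S_y^2+S_z^2\le N(N+2)$ and $S_z=N-2\mathcal N$,
$$S_x^2+S_y^2\le 2N+4N\mathcal N .\tag{2}$$
If $Z$ does not act on qubit $j$ and $P\ge0$ acts only on it, then
$$|\langle PZ\rangle|\le\|Z\|\langle P\rangle,\qquad |\langle\sigma_y^jZ\rangle|\le2\|Z\|\langle n_j\rangle^{1/2}.\tag{3}$$
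The second bound follows from $\sigma_y^j=\{n_j,\sigma_y^j\}$. Finally,
$$\Big|\sum_jw_j\sigma_a^j\phi\Big|\le2\|w\|_2\,|(\mathcal N+1)^{1/2}\phi|,\qquad a=x,y.\tag{4}$$
This is the Cauchy–Schwarz inequality for the part that lowers $\mathcal N$. For the raising part, take adjoints between consecutive eigenspaces of $\mathcal N$.

## II. Quantum filtering and control

In the notation of [1], we take
$$H=0,\qquad L=\sigma_z,\qquad \hat H=\tfrac12\sigma_y,\qquad\eta=1 .$$
A qubit with Bloch coordinates $(x,y,z)$ produces the record $dY=2z\,dt+dW$. Near the target, this record does not see a small rotation to first order.

A *strategy* consists of two kinds of action:

- predictable fields $u_t^j$, bounded on bounded time intervals by constants that may depend on $N$;
- *pulses* $e^{-\mathrm i\vartheta_j\sigma_y^j/2}$, applied at a locally finite deterministic set of times.

Fields and angles may depend on the past of all the records and on independent randomness. This class contains the feedbacks $u(\rho^j_t)$ of [1]. For $R=e^{-\mathrm i\vartheta\sigma_y/2}$ we have
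$$R^\dagger\sigma_xR=\cos\vartheta\,\sigma_x+\sin\vartheta\,\sigma_z,\qquad R^\dagger\sigma_zR=\cos\vartheta\,\sigma_z-\sin\vartheta\,\sigma_x .\tag{5}$$

## III. $N$-quantum particle system and mean-field limit

### A. Belavkin equation for the controlled qubits

The example in [1] exchanges an excitation between two qubits. We create and destroy excitations in pairs:
$$A=\tfrac g2(\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x)=\mathrm ig\big(|11\rangle\langle00|-|00\rangle\langle11|\big).$$
Its kernel is real and symmetric in the basis $|0\rangle,e^{\mathrm i\pi/4}|1\rangle$. The interaction Hamiltonian is the spin-squeezing Hamiltonian of [14],
$$\mathbf H=\frac1N\sum_{i<j}\mathbf A_{ij}=\frac g{4N}\{S_x,S_y\}=\frac g{2N}\sum_j\sigma_x^j(S_y-\sigma_y^j).$$
Let $z_j=\langle\sigma_z^j\rangle_t$ and $dY^j=2z_jdt+dW^j$, where the $W^j$ are independent Brownian motions. Between pulses,
$$d\boldsymbol\rho=-\mathrm i\Big[\mathbf H+\tfrac12\sum_ju^j\sigma_y^j,\boldsymbol\rho\Big]dt+\sum_j(\sigma_z^j\boldsymbol\rho\sigma_z^j-\boldsymbol\rho)dt+\sum_j\big(\{\sigma_z^j,\boldsymbol\rho\}-2z_j\boldsymbol\rho\big)dW^j.\tag{6}$$

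Let $O$ be an adapted operator with $dO=O^0dt+\sum_jO_j^1dY^j$. Suppose that the fields vanish or that $O$ commutes with every $\sigma_y^j$. By Itô's formula, the drift of $\langle O\rangle_t$ is $\langle\mathcal DO\rangle_t$, where
$$\mathcal DO=O^0+\mathrm i[\mathbf H,O]+\sum_j\big(\sigma_z^jO\sigma_z^j-O+\{\sigma_z^j,O_j^1\}\big).\tag{7}$$
In particular, if $dw_j=w_j^0dt+w_j^1dY^j$, then
$$\begin{aligned}
\mathcal D\sum_jw_j\sigma_x^j&=\sum_j(w_j^0-2w_j+g\bar w)\sigma_x^j-\frac gN\Big\{S_x,\sum_jw_jn_j\Big\},\\
\mathcal DS_y&=-(g+2)S_y+\frac gN\{S_y,\mathcal N\},\\
\mathrm i\Big[\mathbf H,\sum_jw_j\sigma_z^j\Big]&=\frac g{2N}\Big\{S_y,\sum_jw_j\sigma_y^j\Big\}-\frac g{2N}\Big\{S_x,\sum_jw_j\sigma_x^j\Big\}.
\end{aligned}\tag{8}$$
Thus, near the target, $S_x$ grows at rate $\lambda:=g-2$.

We also use the linear form of (6), for pure states and zero fields [18]. Let $Y$ be a standard Brownian motion under $\mathbb Q$, and solve
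$$d\Psi=(-\mathrm i\mathbf H-N/2)\Psi\,dt+\sum_j\sigma_z^j\Psi\,dY^j,\tag{9}$$
with the pulses inserted. This evolution preserves the $L^2(\mathbb Q)$ norm, and $\mathbb E\langle O\rangle_t=\mathbb E_{\mathbb Q}[\Psi_t^\dagger O\Psi_t]$.

### B. Mean-field limit

Write $\bar x=\mathbb E[x_t]$, and similarly $\bar y,\bar z$. The mean field is $\frac g2(\bar y\sigma_x+\bar x\sigma_y)$, so the MF equation of [1] for $\gamma_t$ reads
$$\begin{aligned}
dx&=\big((u+g\bar x)z-2x\big)dt-2xz\,dW,\\
dy&=(-g\bar yz-2y)\,dt-2yz\,dW,\\
dz&=\big(g\bar yy-(u+g\bar x)x\big)dt+2(1-z^2)\,dW .
\end{aligned}\tag{10}$$
It is well posed for every bounded Lipschitz feedback $u=u(\gamma_t)$ [1, Theorem 1].

## IV. Main result

We measure the distance to the target by
$$\alpha_N(t)=\frac1N\sum_j\big(1-\operatorname{tr}(\rho_*\rho_t^j)\big)=\frac{\langle\mathcal N\rangle_t}N .$$
When $\gamma_t\equiv\rho_*$, this is the functional in (1), averaged over the particles.

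**Theorem 1 (optimal accuracy of stabilization).** *Consider the model above, and let $\beta=\frac12+\frac1g$.*

*(a) For every $g>0$ there are a polynomial feedback $u$ with $u(\rho_*)=0$ and constants $C,\kappa>0$ such that every solution of (10) satisfies $\mathbb E[1-\operatorname{tr}(\rho_*\gamma_t)]\le Ce^{-\kappa t}$.*

*(b) Let $g\ge4$ and $N\ge N_0(g)$. For every initial state, every strategy and every $s\ge0$,*
$$\frac1{\log N}\int_s^{s+\log N}\mathbb E[\alpha_N(t)]\,dt\ \ge\ \frac{N^{-\beta}}{(\log N)^3}.$$

*(c) Let $g>2$, $\varepsilon>0$ and $N\ge N_0(g,\varepsilon)$. There is a strategy made of pulses such that, from every initial state,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[\alpha_N(t)]\,dt\le N^{-\beta+\varepsilon}.$$

*In particular, for $g\ge4$ the optimal long-run infidelity is $N^{-1/2-1/g+o(1)}$.*

*Proof.* Put $p=1+g/2$, so that $2(1-1/p)=1/\beta$. Other notation is local to each part, and constants never depend on $N$. Four auxiliary lemmas are stated and proved afterwards.

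### a) Stabilization in mean field

We use a damping feedback of Jurdjevic–Quinn type [19]. Let $q=1-z$, $0<c\le1/10$ and
$$V=q+c(xq-q^2/2),\qquad\Gamma=x(1+cx-cq)+cqz,\qquad u=-k\Gamma .$$
Then $q/2\le V\le2q$ and $x=-cqz+O(|\Gamma|+c^2q)$. The drift of $V$ is
$$-k\Gamma^2-2cq^2(1+z)^2+g\bar x\Gamma-g\bar yy(1+cx-cq)-cxq\big(2-4z(1+z)\big).$$
We bound the last three terms using $y^2\le2(1+z)$ and $z(2-4z(1+z))\le-2+2(1+z)$. With $C$ depending only on $g$,
$$\begin{aligned}
g\bar x\,\mathbb E\Gamma&\le C\,\mathbb E\Gamma^2+\tfrac14c^2\mathbb Eq^2,\\
-g\bar y\,\mathbb E[y(1+cx-cq)]&\le\tfrac g4c^2\mathbb E[y^2(x-q)^2]\le C\,\mathbb E[\Gamma^2+c^2q^2(1+z)],\\
-cxq\big(2-4z(1+z)\big)&\le C\Gamma^2+c^2q^2\big(-\tfrac74+2(1+z)+Cc\big).
\end{aligned}$$
Moreover $-2c(1+z)^2+Cc^2(1+z)\le C'c^3$. Fixing $c$ small and $k\ge2g^2$ large, we obtain
$$\frac d{dt}\mathbb EV\le-c^2\mathbb Eq^2.\tag{11}$$
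Hence $\mathbb Eq\le C/t$. Since $\dot{\bar y}=-(2+g\bar z)\bar y$, it follows that $|\bar y|\le Ce^{-2t}$.

Apply Itô's formula to $\sqrt{q+\epsilon}$ and let $\epsilon\to0$ by dominated convergence. Using $|x|,|y|\le\sqrt{2q}$ and $\Gamma x\ge x^2/2-Cq^2$ gives
$$\frac d{dt}\mathbb E\sqrt q\le\mathbb E\Big[-\frac{kx^2}{4\sqrt q}+g|x|+Cq^{3/2}-\tfrac12(2-q)^2\sqrt q\Big]+g|\bar y|\le-\mathbb E\sqrt q+C\,\mathbb Eq^2+Ce^{-2t}.$$
Add a large multiple of (11) to cancel $C\,\mathbb Eq^2$. Since $V\le C\sqrt q$, Gronwall's inequality proves (a).

### b) Lower bound

The interaction squeezes a weighted sum of the $\sigma_y^j$, on which the control has no direct effect. Near the target, the measurement undoes this squeezing only slowly. The uncertainty relation then forces $S_x$ to be large.

Let $T=\log N$, $\delta^2=400N^{-\beta}T^{-3}$ and $\ell=gT\delta$. Suppose that (b) fails along a sequence $N\to\infty$. The first and the last quarter of the window each contain a time at which $\mathbb E\alpha_N\le\delta^2/100$. After a shift, call these times $0$ and $t_1$, so that $T/2\le t_1\le T$.

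Define $m(t)=\delta e^{\lambda(t-t_1)}$ and nonnegative weights $h_j$ by
$$dh_j=(2h_j+gm)\,dt-2z_jh_j\,dY^j,\qquad h_j(0)=0.\tag{12}$$
With $\Lambda=N^{3/4}$ and $\chi(x)=(1+\mathrm ix/\Lambda)^{-1}$, put
$$\Phi=\exp\Big(\mathrm i\sum_jh_j\sigma_y^j\Big),\qquad O=\Phi\,\chi(S_y),\qquad\nu_j=\langle n_j\rangle+\min(h_j^2,1).\tag{13}$$
The operator $O$ commutes with all fields and pulses.

The drift of $h_j^p$ is $p\big(2+(g-4)z_j^2\big)h_j^p+pgmh_j^{p-1}$. Because $g\ge4$, the factor in parentheses is at most $\lambda$, whatever the strategy. Therefore
$$(\mathbb Eh_j(t)^p)^{1/p}\le gt\,m(t)\le\ell .\tag{14}$$
We have $\nu_j\le2$ and $\int_0^{t_1}\sum_j\mathbb E\nu_j\le2NT\ell^2$. For $k=1,2$, Hölder's inequality gives
$$\Theta_k:=\int_0^{t_1}\sum_j\mathbb E[h_j^k\nu_j]\,dt\le CNT\ell^{\,k+2-2k/p}.$$
Since $\ell^2=CN^{-\beta}/T$, this says
$$\Theta_2\le CT^{1-1/\beta}\to0,\qquad\Theta_1\le C\sqrt N\,T\ell .\tag{15}$$

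Next,
$$d(\bar h-m)=-2(\bar h-m)dt+\frac4N\sum_j(1-z_j^2)h_j\,dt-\frac2N\sum_jz_jh_j\,dW^j .$$
Here $1-z_j^2\le4\langle n_j\rangle$ and $m(0)\le\delta/N$. By (14), (15) and Itô's isometry,
$$\mathbb E|\bar h(t)-m(t)|\le CT\ell/\sqrt N,\qquad t\le t_1.\tag{16}$$

Insert (2) and (14)–(16) in Lemma 1(i). As $\beta>1/2$,
$$\big|\mathbb E\langle O\rangle_{t_1}-\mathbb E\langle O\rangle_0\big|\le C\big(\Theta_2+T^2N^{1/4}\ell\big)\to0 .$$
At both end times, $\mathbb E|\langle O-\Phi\rangle|\le\mathbb E\langle S_y^2\rangle^{1/2}/\Lambda\to0$ by (2). Since $\Phi=1$ at time $0$, we conclude that $\mathbb E\langle\Phi\rangle_{t_1}\to1$.

On the other hand, Hölder's inequality at time $t_1$ gives $N^{-1}\sum_j\mathbb E[h_j\nu_j]\le C\ell^{1+1/\beta}=o(\delta)$. Lemma 1(ii), (2) and (16) then yield
$$\delta\,\mathbb E|\langle\Phi\rangle_{t_1}|\le\big(2/N+4\delta^2/100\big)^{1/2}+o(\delta)=\delta/5+o(\delta).$$
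This contradiction proves (b).

### c) A strategy attaining the exponent

The measurement amplifies the transverse component of a qubit whose record happens to drift downwards. We wait for the rare records with drift about $-g$, read $\sigma_x$ on those qubits alone, and use the result to cancel $S_x$. Keeping only extreme records is an idea familiar from sparse detection [15].

**The strategy.** For small $\varepsilon>0$ set
$$\tau=\frac{(1-2\varepsilon)\log N}{g(g+2)},\qquad K=Ne^{-2p^2\tau}=N^{1-\beta+2\beta\varepsilon},\qquad M=N^\varepsilon K,\qquad M_0=N^{-\varepsilon/4}M .$$
We may assume $M\le\sqrt N$. Then
$$M^{3/2}N^{-1/2}\le\sqrt M,\qquad K=N^{2\varepsilon}e^{(g^2-4)\tau/2}\ge N^{2\varepsilon}e^{2\lambda\tau}.\tag{17}$$
Let $\Delta$ be $\tau$ divided by a fixed integer so large that $e^{3g\Delta}\le N^{\varepsilon/8}$. Let $\tau'$ be the least multiple of $\Delta$ with $\tau'\ge\log N$. Multiples of $\Delta$ are called *stage times*.

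Split the qubits into $(\tau+\Delta+\tau')/\Delta$ groups of nearly equal size. This number does not depend on $N$. From time $i\Delta$ on, group $i=0,1,\dots$ repeats three phases: *listening* for a time $\tau$, *reading* for a time $\Delta$, and *cleaning* for a time $\tau'$.

Fix a smooth nonincreasing function $F$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $W$ a standard Brownian motion, put
$$f(v,y)=e^{-2(\tau-v)}\,\mathbb EF(y+g\tau+W_{\tau-v}),\qquad f_0=f(0,0).$$
Then $f_v+\frac12f_{yy}=2f$.

Suppose that group $G$ starts listening at time $s$, and let $t=s+\tau+\Delta$. Put $f_j(r)=f(r-s,Y_r^j-Y_s^j)$ for $j\in G$ and $s\le r\le s+\tau$, and $f_j(r)=0$ otherwise. Let $F_j=f_j(s+\tau)$ and $\Sigma=\{j:F_j>0\}$.

At each stage time $r$, we first rotate all qubits by a common angle $\vartheta_r$. We then apply the *large pulses*:

- in the group that finishes listening, the qubits of $\Sigma$ are rotated by $-\pi/2$;
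- in the group that finishes cleaning, each qubit whose record has a negative increment over that phase is rotated by $\pi$.

To define the common angle, solve on $[s,t]$
$$\dot a=-\lambda a+g\bar f,\qquad a_s=f_0|G|/N .$$
Let $c_s=0$. At each stage time $r\in(s,s+\tau]$, let $c$ jump by $-N(\bar f(r)-a_r)\sin\vartheta_r$. During reading, let $dc=(2\Delta)^{-1}\sum_jF_jdY^j$. Then $\vartheta_t$ is $-c_t/(Na_t)$, truncated to $[-\sqrt{M/N},\sqrt{M/N}]$. At stage times $r\le\tau$ we take $\vartheta_r=0$.

**Gaussian estimates.** Since $F+|F'|\le Ce^{-py}$,
$$f+|f_y|\le C\exp\big(-p(y+g\tau)+(p^2/2-2)(\tau-v)\big).$$
It follows that
$$\mathbb E\big[(f^2+f_y^2)(v,2v+W_v)\big]\le Ce^{-2p^2\tau-(p-2)^2(\tau-v)}\le CK/N.\tag{18}$$
Also $f_0\ge e^{-2\tau}\mathbb P(W_\tau\le-g\tau)\ge C^{-1}\tau^{-1/2}e^{-(2+g^2/2)\tau}$. Thus, for large $N$,
$$a_t\ge e^{-\lambda(\tau+\Delta)}a_s\ge N^{-1/2+3\varepsilon/4}.\tag{19}$$

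**Localization.** We first start from $|0\rangle^{\otimes N}$ and study a killed version $\psi$ of the state vector. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $X=\omega(\mathcal N/M_0)$.

Let $\psi'$ be the vector after the pulses of a stage time. We replace it by $X\psi'/|X\psi'|$ with probability $|X\psi'|^2$, and by $0$ otherwise. We call this the *cutoff*. It is only a device of the proof, removed in Step 5. The records always obey $dY^j=(2-4\langle n_j\rangle)dt+dW^j$, where $\langle B\rangle=\psi^\dagger B\psi$.

An operator is *$k$-local* if it is a sum of terms acting on at most $k$ qubits each. The random operators $B$ estimated below have bounded locality, and each moment of $\|B\|$ is bounded by a power of $N$. Adapting the stochastic domination of [16], we write $B\prec b$ at a given time if the following holds. For all $k,\zeta,D>0$ and large $N$, with probability at least $1-N^{-D}$,
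$$|BP\psi|\le N^\zeta b\,|P\psi|+N^{-D}\|P\|\quad\text{for all $k$-local }P.\tag{20}$$

Lemma 2 gives the rules for $\prec$, including passage through pulses and cutoffs. Lemma 3 propagates $\prec$ between stage times, and Lemma 4 bounds sums of functions of the records. Each estimate below uses these lemmas a bounded number of times, so all are uniform in time.

**Step 1: rough bounds.** After a cutoff, $\psi$ is supported in $\{\mathcal N\le M_0\}$. The Hamiltonian changes $\mathcal N$ by $\pm2$, and its block from level $n$ to level $n+2$ has norm at most $g(n+2)/2$. For fixed $k$ and large $N$, it follows that
$$\mathcal D(\mathcal N+M_0)^k\le3gk\,(\mathcal N+M_0)^k .$$
Hence $\mathcal N\prec e^{3g\Delta}M_0\le N^{-\varepsilon/8}M$ between stage times. Lemma 4 and (18) give
$$\sum_{j\in G}(f^2+f_y^2)(r-s,Y^j_r-Y^j_s)\prec M,\qquad a\prec\sqrt{M/N}.\tag{21}$$
The second bound follows from the first by Cauchy–Schwarz and integration in time.

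The indicator of $j\in\Sigma$ is at most $F(Y^j_{s+\tau}-Y_s^j+g\tau-1)$. Moreover,
$$\mathbb EF(2\tau+W_\tau+g\tau-1)\le CK/N,\qquad\mathbb E(F+|F'|)(2\tau'+W_{\tau'})\le CN^{-2}.\tag{22}$$
By Lemma 4, the number of large pulses at a stage time is therefore $\prec M$.

By (4) and (5), a common rotation changes a sum $\sum_jw_jn_j$ with bounded coefficients by an operator that is
$$\prec\theta\sqrt{NM}+N\theta^2\qquad\text{whenever }\vartheta\prec\theta.\tag{23}$$
Thus $\mathcal N\prec M$ and $S_x,S_y\prec\sqrt{NM}$ hold at all times, including between the operations of a stage time.

**Step 2: the estimator.** We claim that, just before the pulses at time $t$,
$$c_t-a_tS_x\prec\sqrt M.\tag{24}$$
Let $r_0=\max(0,s-\log N)$ and define
$$B_r=\begin{cases}
e^{-2(s-r)}f_0\sum_j\big(\mathbf 1_G(j)-|G|/N\big)\sigma_x^j,&r_0\le r<s,\\[2pt]
\sum_j(f_j(r)-a_r)\sigma_x^j+c_r,&s\le r<s+\tau,\\[2pt]
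\frac{t-r}\Delta\sum_{j\in\Sigma}F_j\sigma_z^j-a_r\sum_{j\notin\Sigma}\sigma_x^j+c_r,&s+\tau\le r\le t.
\end{cases}$$
At time $r_0$ we have $B\prec\sqrt M$. Indeed, either $\|B\|\le1$, or $r_0=0$ and we use (4) with $Nf_0^2\le CK$.

In the first two regimes, write $B=\sum_jw_j\sigma_x^j+c$. The coefficients were chosen so that $w_j^0-2w_j+g\bar w=0$. By (8), $\mathcal DB\prec M^{3/2}N^{-1/2}$.

In the third regime, the derivative of $(t-r)/\Delta$ cancels the contribution of $dc$ to (7). The Hamiltonian term of the first sum and $\mathcal D(aS_x)$ are both $\prec M^{3/2}N^{-1/2}$ by (8). So is $\mathcal D(a\sum_\Sigma\sigma_x^j)$, whose norm is at most $Ca|\Sigma|$.

By (17), (21) and $|\Sigma|\prec M$, Lemma 3(i) applies with $b=\sqrt M$ between stage times. At a stage time before $t$ there are three operations to check.

1. The common rotation, together with the jump of $c$, changes $B$ by $(\cos\vartheta-1)\sum_jw_j\sigma_x^j-2\sin\vartheta\sum_jw_jn_j\prec\sqrt M$. No jump is needed in the first regime, where $\bar w=0$.
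2. At time $s+\tau$, the large pulses pull $\sum_\Sigma F_j\sigma_z^j$ back to $\sum_\Sigma F_j\sigma_x^j$, which matches the second regime. Every other effect of large pulses involves $\prec M$ qubits with coefficients $\prec\sqrt{M/N}$, and so is $\prec\sqrt M$.
3. The cutoff preserves the bound, by Lemma 2(iv) and (21).

Since $a|\Sigma|\prec\sqrt M$, this proves (24).

**Step 3: the collective spin.** By (19) and (24),
$$S_x-c_t/a_t\prec N^{-\varepsilon/4}\sqrt{NK}.\tag{25}$$
Step 1 gives $S_x\prec N^{-\varepsilon/16}\sqrt{NM}$ at that moment. So on $\{\psi\neq0\}$ the truncation of $\vartheta_t$ is inactive, except with probability $O(N^{-D})$ for every $D$.

By (5), the common rotation pulls $S_x$ back to $S_x+N\vartheta_t$, up to an error $\prec M^{3/2}N^{-1/2}$. The large pulses add $\prec M\le\sqrt N$. Hence $S_x\prec N^{-\varepsilon/4}\sqrt{NK}$ after the cutoff. Lemma 3(i) for $e^{-\lambda(r-t)}S_x$ gives $S_x\prec\sqrt{NK}$ until the next stage time.

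Before the first correction, the same argument started at time $0$ gives $S_x\prec e^{\lambda(\tau+\Delta)}\sqrt N\le\sqrt{NK}$, by (17).

To bound $S_y$ at a time $r_1$, follow $e^{-(g+2)(r_1-r)}S_y$ from $\max(0,r_1-\log N)$. This observable starts $\prec\sqrt N$, commutes with the pulses, and has drift $\prec\sqrt M$ by (8). Lemmas 2(iv) and 3(i) apply with $b=\sqrt N$. Using (25) once more for the angle, we conclude that
$$S_x\prec\sqrt{NK},\qquad S_y\prec\sqrt N,\qquad\vartheta\prec\sqrt{K/N}.\tag{26}$$

**Step 4: the excitations.** Let $b=\sqrt{KM}=N^{-\varepsilon/4}M_0$. Consider a sum $B$ of bounded diagonal one-qubit observables. By (8) and (26), $[\mathbf H,B]\prec b$. By (23), a common rotation changes $B$ by $\prec b$. Cutoffs preserve $B\prec b$.

For a group $G$ that has been cleaning for a time $v$, with record increments $y_j$, take
$$B=\sum_{j\in G}\big[(1-n_j)\varphi(v,y_j)+n_j\varphi(v,-y_j)\big],\qquad\varphi(v,y)=\mathbb EF\big(y+2(\tau'-v)+W_{\tau'-v}\big).$$
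Since $\varphi_v+\frac12\varphi_{yy}+2\varphi_y=0$, formula (7) reduces to $\mathcal DB=\mathrm i[\mathbf H,B]$. Initially $\|B\|\le1$ by (22). Furthermore, by Lemma 4 and (22),
$$\sum_j(B_j^1)^2\le C\mathcal N+\sum_{j\in G}\varphi_y(v,y_j)^2\prec M .$$
Lemma 3(ii) thus gives $B\prec b$ at the end of the phase. The $\pi$ pulses pull $\mathcal N_G$ back to
$$\sum_{j\in G}\big[(1-n_j)\mathbf 1_{y_j<0}+n_j\mathbf 1_{y_j\ge0}\big]\le B .$$
Both sides are diagonal and nonnegative. Hence $\mathcal N_G\prec b$ after each cleaning. This also holds at time $0$.

Lemma 3(ii) for $\mathcal N_G$ carries the bound to the end of the next listening phase. Lemma 4 and (22) now give $|\Sigma|\prec b+K$. The bound therefore survives the pulses on $\Sigma$ and lasts until the following cleaning ends. Summing over the groups,
$$\mathcal N\prec N^{-\varepsilon/4}M_0\quad\text{at all times, including just before each cutoff.}\tag{27}$$

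**Step 5: removing the cutoff.** By (27), $\mathbb E|(1-X)\psi'|^2=O(N^{-D})$ for every $D$, uniformly over stage times. The killed process corresponds to (9) with $X$ inserted at each stage time. As (9) preserves the $L^2(\mathbb Q)$ norm, the killed and true solutions differ in that norm by at most
$$\sum_{\text{stage times}}\big(\mathbb E|(1-X)\psi'|^2\big)^{1/2}.$$
The true system started from $|0\rangle^{\otimes N}$ therefore satisfies
$$\mathbb E[\alpha_N(t)]\le2M/N\le2N^{-\beta+3\varepsilon},\qquad t\le N^2.\tag{28}$$

**Step 6: resetting.** We use dynamical decoupling [17]. For a time $2\log N$, apply an even number of equally spaced common $\pi$ pulses. Each reverses the signs of $\mathbf H$ and of all the $\sigma_z^j$. In the frame of the pulses, (9) has Hamiltonian $\varsigma(r)\mathbf H$ and records $d\tilde Y=\varsigma\,dY$, where $\varsigma=\pm1$ alternates.

Put $U_r=\exp(\mathrm i\mathbf H\int_0^r\varsigma)$. Then $U\Psi$ solves (9) with no Hamiltonian and with $U\sigma_z^jU^\dagger$ in place of $\sigma_z^j$. For fixed $N$, we have $U\to1$ uniformly as the spacing tends to zero. By Gronwall's inequality, the evolution converges in $L^2(\mathbb Q)$ to the measurement without interaction, uniformly over initial unit vectors.

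In that limit, $\tilde Y^j$ is a Brownian motion with drift $\pm2$ according to the value of $\sigma_z^j$. Flipping the qubits whose final $\tilde Y^j$ is negative leaves an excitation with probability at most $Ne^{-4\log N}$. For a small enough spacing, the mean state after this reset is thus within trace distance $O(N^{-3/2})$ of $\rho_*^{\otimes N}$, whatever the initial state.

Now alternate resets with fresh runs of the strategy of length $N^2$. The expected cost of a run is linear in its initial state. By (28), the long-run average is at most $2N^{-\beta+3\varepsilon}+O(N^{-3/2})$. Renaming $\varepsilon$ proves (c). ∎

We now establish the four lemmas. The first was used in part b), and the others in part c).

**Lemma 1.** *In the notation (12)–(13), the following bounds hold, with $C$ depending only on $g$.*

*(i)*
$$|\langle\mathcal DO\rangle|\le C\Big[\sum_jh_j^2\nu_j+\frac\Lambda N\sum_jh_j\nu_j+\Lambda|\bar h-m|+\frac1\Lambda\sum_j\big(h_j+h_j^2+\langle n_j\rangle^{1/2}\big)+\frac{\langle S_y^2\rangle^{1/2}}\Lambda+\frac N{\Lambda^2}\Big].$$

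*(ii)* $\ N\bar h\,|\langle\Phi\rangle|\le\langle S_x^2\rangle^{1/2}+C\sum_jh_j\nu_j$.

*Proof.* Fix $j$ and drop it from $h_j,z_j,\nu_j,n_j$ and the Pauli matrices. Put $S'=S_y-\sigma_y$ and $\Phi=e^{\mathrm ih\sigma_y}\Phi_j$. We have
$$\sigma_z\sin h-he^{\mathrm ih\sigma_y}=-2n\sin h+(\sin h-h\cos h)-\mathrm i\sigma_yh\sin h .$$
Use (3), treating $h\le1$ and $h>1$ separately. For $Z$ not acting on qubit $j$, we get
$$\big|\big\langle(\sigma_z\sin h-he^{\mathrm ih\sigma_y})Z\big\rangle\big|\le Ch\nu\|Z\|.\tag{29}$$
Since $[S_x,\Phi]=-2\sum_j\sin h_j\,\sigma_z^j\Phi_j$ and $|\langle[S_x,\Phi]\rangle|\le2\langle S_x^2\rangle^{1/2}$, this proves (ii).

For (i), write any function $Q$ of the weights and of the $\sigma_y^i$ as $Q_0+\sigma_yQ_1$, where $Q_0,Q_1$ do not act on qubit $j$. Formulas (7) and (12) give $\mathcal DO=\mathrm igmS_yO+\sum_j\mathcal D_jO$, with
$$\mathcal D_jQ=(2h\partial_h+2z^2h^2\partial_h^2)Q-2\sigma_yQ_1-\sigma_z\Big(4zh\,\partial_hQ_0+\frac gNS'Q_1\Big).$$
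By Taylor's formula, $\chi(S_y)=\chi(S')+\sigma_y\chi'(S')+r$ with $\|r\|\le\Lambda^{-2}$. Accordingly,
$$O=\Phi\chi(S')+\sigma_y\Phi_j\chi'(S')+\Big[(e^{\mathrm ih\sigma_y}-1)\sigma_y\Phi_j\chi'(S')+\Phi r\Big].$$
Applied to the bracket, $\mathcal D_j$ gives an operator of norm at most $C\big((h+h^2)/\Lambda+\Lambda^{-2}\big)$. Applied to the second term, it gives $-(2\sigma_y+gS'\sigma_z/N)\Phi_j\chi'(S')$. The expectation of this is at most
$$\frac C\Lambda\Big(\langle n\rangle^{1/2}+\frac{\langle S_y^2\rangle^{1/2}+1}N\Big)$$
in modulus.

Applied to the first term, $\mathcal D_j$ gives $\big(E-\mathrm i\frac gNS'\sigma_z\sin h\big)\Phi_j\chi(S')$, where
$$E=2\mathrm i\sigma_y(h\cos h-\sin h-z^2h^2\sin h)-2h\sin h-2z^2h^2\cos h+4zh\sin h\,\sigma_z .$$
For $h\le1$,
$$E=-2h^2(\sigma_z-z)^2+O(h^3)\sigma_y+O(h^4),$$
and $\langle(\sigma_z-z)^2\rangle=1-z^2\le4\langle n\rangle$. For $h>1$, we have $\|E\|\le Ch^2$. In both cases (3) bounds the contribution of $E$ by $Ch^2\nu$.

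Finally, the function $x\chi(x)$ is bounded by $\Lambda$ and is $1$-Lipschitz. By (29), the remaining term has expectation
$$-\mathrm i\frac gNh\langle S_yO\rangle+O\Big(\frac\Lambda Nh\nu+\frac hN\Big).$$
After summing over $j$, its main part combines with $\mathrm igm\langle S_yO\rangle$ into a term of modulus at most $g\Lambda|\bar h-m|$. ∎

A *one-body observable* is a self-adjoint $B=c+\sum_jB_j$, where $c$ is a scalar, $B_j$ acts on qubit $j$, and $\|B_j\|\le C$.

**Lemma 2.** *The relation (20) has the following properties.*

*(i) It is stable under sums and products. If $B\prec b$ and $|B'\phi|\le C|B\phi|$ for all $\phi$, then $B'\prec b$. For pulses $R$, we have $B\prec b$ after $R$ if and only if $R^\dagger BR\prec b$ before.*

*(ii) For a one-body observable and $b\ge1$, we have $B\prec b$ if and only if $\mathbb E|B^k\psi|^2\le N^{o(1)}b^{2k}$ for every $k$.*

*(iii) If $\mathcal N\prec b$ with $b\ge1$, and $\|w\|_2\prec b'$, then $\sum_jw_j\sigma_a^j\prec b'\sqrt b$ for $a=x,y$.*

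*(iv) Let $B$ be a one-body observable, $w$ the vector of its $\sigma_x$ and $\sigma_y$ coefficients, and $b\ge1$. If $B\prec b$, $\|w\|_2\prec b$ and $\mathcal N\prec M$ before a cutoff, then $B\prec b$ after it.*

*Proof.* (i) This follows from (20). A product of local operators is local, and conjugation by a product unitary preserves locality.

(ii) Necessity follows from (i). Conversely, let $\Pi$ be the spectral projection on $\{|B|>N^{\zeta/2}b\}$. By Markov's inequality, $|\Pi\psi|\le N^{-D}$ with probability at least $1-N^{-D}$, for every $D$. A $k$-local operator $P$ moves the spectrum of $B$ by at most $2Ck$. Thus
$$|BP(1-\Pi)\psi|\le(N^{\zeta/2}b+2Ck)\,|P(1-\Pi)\psi|,$$
which gives (20).

(iii) Use (4) and $|(\mathcal N+1)^{1/2}\phi|^2\le|\phi|\,|(\mathcal N+1)\phi|$.

(iv) After the cutoff, the moment in (ii) equals $\mathbb E|B^kX\psi'|^2$. Write $X=\int\hat\omega(\xi)e^{\mathrm i\xi\mathcal N/M_0}d\xi$. Conjugation by $e^{\mathrm i\xi\mathcal N/M_0}$ changes only the coefficients $w$, by at most $|\xi|\|w\|_2/M_0$ in $\ell^2$. By (iii), the conjugated observable is $\prec b$, uniformly for $|\xi|\le M_0/\sqrt M$. The other values of $\xi$ contribute less than any power of $N$, because $\hat\omega$ is a Schwartz function and $M_0/\sqrt M\ge N^{\varepsilon/4}$. Minkowski's inequality and (ii) conclude. ∎

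**Lemma 3.** *Consider an interval between stage times, on which $\mathcal N\prec M$. Let $B$ be a one-body observable with $dB=B^0dr+\sum_jB_j^1dY^j$. Assume that $B_j$ and $B_j^1$ are real combinations of the identity and one Pauli matrix of qubit $j$, chosen at the start of the interval. Let $b\ge1$. Suppose that $\mathcal DB\prec b$ throughout, together with one of the following:*

*(i) $\sum_j(\|B_j\|^2+\|B_j^1\|^2)\prec b^2$;*

*(ii) all $B_j,B_j^1$ are diagonal, $\sum_j(B_j^1)^2\prec b^2$ and $M\le b^2$.*

*If $B\prec b$ at the start, then $B\prec b$ throughout the interval.*

*Proof.* Write $Z(\xi)=e^{\xi B}Ze^{-\xi B}$ and $\mu=\xi+\xi'$. Since $B$ commutes with its increments, (7) gives $\mathcal De^{\mu B}=e^{\xi B}J(\xi,\xi')e^{\xi'B}$, where
$$\begin{aligned}
J={}&\mathrm i\big(\mathbf H(-\xi)-\mathbf H(\xi')\big)+\mu B^0\\
&+\sum_j\Big[\tfrac{\mu^2}2(B_j^1)^2+\sigma_z^j(-\xi)\sigma_z^j(\xi')-1+\mu\,\sigma_z^j(-\xi)B_j^1+\mu B_j^1\sigma_z^j(\xi')\Big].
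\end{aligned}$$
Let $J_{ii'}$ be the Taylor coefficients of $J$. Then $J_{00}=0$ and $J_{10}=J_{01}=\mathcal DB$. We claim that $J_{ii'}\prec b^l$ also for $l=i+i'\ge2$.

In case (i), use $\|\operatorname{ad}_B^l\mathbf A_{jj'}\|\le C(\|B_j\|^l+\|B_{j'}\|^l)$. It gives
$$\|J_{ii'}\|\le C\sum_j(\|B_j\|+\|B_j^1\|)^l\prec b^l .$$
In case (ii), $\sigma_z^j(\xi)=\sigma_z^j$, so only $\sum_j(B_j^1)^2$ and $\operatorname{ad}_B^l\mathbf H$ remain. Iterated commutators of $B$ with $S_x$ or $S_y$ are combinations of the $\sigma_x^j,\sigma_y^j$ with bounded coefficients. They are therefore $\prec\sqrt{NM}$, and $\operatorname{ad}_B^l\mathbf H\prec M\le b^l$.

Comparing coefficients of $\xi^k\xi'^k$ shows that $\mathcal DB^{2k}$ is a fixed linear combination of the operators $B^{k-i}J_{ii'}B^{k-i'}$, with $i,i'\le k$ and $i+i'\ge1$. Put
$$\phi=\big(b^{2k}+\mathbb E|B^k\psi|^2\big)^{1/2k}.$$
By (20) and Hölder's inequality,
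$$\frac d{dr}\phi^{2k}\le CN^\zeta\sum_{l=1}^{2k}b^l\phi^{2k-l}\le CN^\zeta b\,\phi^{2k-1}.$$
So $\dot\phi\le CN^\zeta b$ on an interval of length $O(\log N)$. Lemma 2(ii) concludes. ∎

**Lemma 4.** *Let $\phi:\mathbb R\to[0,C]$ be $C$-Lipschitz, $v\le C\log N$ and $b\ge1$. If $\mathcal N_G\prec b$ between the stage times of $[s,s+v]$, then*
$$\sum_{j\in G}\phi(Y_{s+v}^j-Y_s^j)\prec b+N\,\mathbb E\phi(2v+W_v).$$

*Proof.* The sum is at most
$$\sum_{j\in G}\phi(2v+W_{s+v}^j-W_s^j)+4C\int_s^{s+v}\langle\mathcal N_G\rangle_r\,dr .$$
Bernstein's inequality handles the first term, whose summands are independent and bounded. By Lemma 2(ii) and Minkowski's inequality, every $L^k$ norm of the second term is at most $N^{o(1)}b$. ∎

## V. Applications

### A. The exponent in propagation of chaos

Apply the feedback of Theorem 1(a) to each marginal, $u_t^j=u(\rho_t^j)$, as in [1], and start from $\rho_*^{\otimes N}$. Then $\gamma_t\equiv\rho_*$. By exchangeability, $\mathbb E[\alpha_N(t)]$ is exactly the quantity in (1), and $\alpha_N(0)=0$.

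**Corollary 1.** *Let $\theta>1/2$, and choose $g\ge4$ with $1/2+1/g<\theta$. For this closed loop, the MF equation is globally exponentially stable and $\mathbb E[\alpha_N(t)]\le e^{Ct}/N$. However,*
$$\lim_{N\to\infty}N^\theta\sup_{t\le\log N}\mathbb E[\alpha_N(t)]=\infty .$$
*Moreover, no bound $\mathbb E[\alpha_N(t)]\le C(t)N^{-\theta}$ holds with a locally bounded $C(t)=e^{o(t)}$.*

*Proof.* By (2) and (8), $\mathrm i[\mathbf H,\mathcal N]\le g(1+2\mathcal N)$. The feedback contributes $\frac12\sum_ju^j\langle\sigma_x^j\rangle\le C\langle\mathcal N\rangle$ to the drift of $\langle\mathcal N\rangle$. Gronwall's inequality gives the upper bound. The rest follows from Theorem 1(a) and (b). ∎

### B. Imperfect measurements

Theorem 1(b) remains true for every efficiency $\eta<1$. The inefficient filter is the conditional expectation of the filter with two perfect channels $\sqrt\eta\,\sigma_z$ and $\sqrt{1-\eta}\,\sigma_z$ on each qubit. The latter solves (6) with $W=\sqrt\eta\,W'+\sqrt{1-\eta}\,W''$. A strategy that reads only the first channel is admissible, and $\alpha_N$ is affine in the state, so both filters give the same $\mathbb E[\alpha_N]$.

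## VI. Conclusions

For monitored qubits with a pair-creation interaction of strength $g\ge4$, perfect detection and one transverse control axis, the optimal long-run infidelity is $N^{-1/2-1/g+o(1)}$. The MF equation gives no sign of this limit, since it is exponentially stabilizable for every $g$. As $g$ grows, the exponent tends to the $1/2$ of (1).

Some questions remain. The lower bound uses $g\ge4$ in (14), so for $2<g<4$ we have proved only the upper bound. Our strategy is centralized and uses pulses, and we do not know whether a bounded local feedback $u(\rho_t^j)$ can attain the same exponent. For $\eta<1$ we have proved only the lower bound.
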